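\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Axis Packing: Binary Convolution in $\Theta(\log t)$ Additions per Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convolution with binary weights needs no multiplications, so its cost is the number of additions and subtractions.
For a filter with $t$ weights, direct evaluation takes $t-1$ of them per output, and classical fast convolution takes $O(\log^2 t)$ once its constants are expanded into additions.
We determine the optimal order.
Every binary filter can be applied exactly with $O(\log t)$ additions and subtractions per output, on any feature map with at least $t^{1+\eps}$ positions, and most filters need $\frac12\log_2 t-O(1)$.
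For $m$-bit weights and large enough maps the optimal cost is $\Theta(m+\log t)$, and it is $(1+o(1))m$ when $m$ dominates $\log t$.
The main tool, axis packing, fills the zero padding of a multidimensional convolution with other parts of the input.
It also removes the factor $\log\log t$ from unbalanced polynomial multiplication over arbitrary rings, and gives straight-line programs of length $O(n\log n)$ for polynomial multiplication over any fixed finite field, with no number-theoretic hypothesis.
\end{abstract}

\section{Introduction}\label{sec:int}

Convolutional layers account for most of the arithmetic in many vision models.
A common way to make them cheaper is to restrict the weights to $\pm1$~\cite{Courbariaux15,Rastegari16}.
The multiplications then disappear, and only additions and subtractions are left.
We call both of these \emph{additions}.

Network sketching, due to Guo et al.~\cite{Guo17}, recovers accuracy by writing each filter as a scaled sum of $m$ binary tensors.
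This multiplies the number of additions by $m$.
To offset the increase, Guo et al.\ derive one binary convolution from another along a minimum spanning tree, and they measure savings of $2\times$ to $3\times$.
Their method raises two questions.
How many additions does a binary convolution need when every kind of sharing is allowed?
And how much does each further bit of precision have to cost?

Consider one channel and a filter with $t$ weights.
A method that treats each spatial position separately, as the spanning tree does, spends at least $t-1$ additions per position.
Fast convolution shares work between positions, but it brings multiplications back.
Replacing these by additions costs $O(\log^2t)$ per output, while the determinant method gives lower bounds of order $\log t$.

In this paper we close that gap.
For every fixed $\eps>0$, every binary filter can be applied to a feature map with $s\ge t^{1+\eps}$ positions using $O(s\log t)$ additions.
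The computation is exact, and a doubling is charged as an addition.
More generally, a layer with $c$ channels and $m$-bit integer weights costs
\[
O_\eps(m+\log t+c^{\eps})
\]
additions per output, once $s$ exceeds $t^{1+\eps}$ times a polynomial in $mc$ (Theorem~\ref{thm:main}).
Most single-channel filters need at least $m+\frac12\log_2t-O(1)$ (Theorem~\ref{thm:low}).
Thus precision and filter size contribute to the optimal cost as a sum.
When $m$ dominates, we also obtain the optimal constant: a whole convolution costs $(1+o(1))m$ additions per output, as much as multiplying by one $m$-bit number.
Table~\ref{tab:1} compares the bounds for binary weights.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Method & Additions per output\\
\hline\hline
Each position separately & $t-1$\\
Cantor--Kaltofen~\cite{CK91}, constants expanded & $O(\log^2t)$\\
Theorem~\ref{thm:main}, every filter & $O_\eps(\log t)$\\
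Lower bound, most filters & $\frac12\log_2t-O(1)$\\
\hline
\end{tabular}
\caption{Exact convolution with one binary filter of size $t$, at $s\ge t^{1+\eps}$ positions.}\label{tab:1}
\end{table}

The results are asymptotic.
The constants are enormous, and we claim no practical speedup.
The bounds match when $c$ is at most a fixed power of $m+\log t$, which includes depthwise convolutions.
For layers with small kernels and many channels, we do not determine the optimal order.

Section~\ref{sec:rel} reviews earlier work and the ideas we borrow.
Section~\ref{sec:pack} introduces axis packing, and Section~\ref{sec:speed} turns it into the upper bound.
Section~\ref{sec:opt} proves the lower bound and the consequences for polynomial multiplication.
Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:rel}

One line of work reduces the additions spent at a single position.
Besides the dependency trees of~\cite{Guo17}, it includes shift-and-add representations of the weights, such as the recent one in~\cite{Ali26}.
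For an unstructured matrix applied to one vector, the worst-case saving from shared sums is only a logarithmic factor~\cite{Pippenger80}.
For one $m$-bit constant, $(1+o(1))m$ additions suffice~\cite{Brauer39}.
Correlators with $O(\log t)$ additions per output are known for special binary filters, such as Golay sequences~\cite{Budisin91} and maximal-length sequences~\cite{CL77}.

A second line concerns polynomial multiplication.
Building on Sch\"onhage and Strassen~\cite{SS71}, Cantor and Kaltofen~\cite{CK91} use $O(\log t\log\log t)$ additions and $O(\log t)$ multiplications per coefficient over any ring.
For a fixed binary filter, the multipliers are integers of $O(\log t)$ bits, which gives the second row of Table~\ref{tab:1}.
Harvey and van der Hoeven multiply integers in time $O(n\log n)$~\cite{HH21}.
That algorithm rounds intermediate values, so it does not give an exact circuit of additions.
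Over a fixed finite field, they obtain $O(n\log n\,4^{\log^*n})$ unconditionally~\cite{HH19}, and $O(n\log n)$ under a hypothesis on primes in arithmetic progressions~\cite{HH22}.
We know of no earlier bound of $O(\log t)$ additions for arbitrary binary filters.

We use several ideas from this literature.
Splitting an index into digits is classical~\cite{AB74}, and so are Fourier transforms whose root of unity is a cyclic shift~\cite{SS71,Nussbaumer80}.
Combining radices $2$ and $3$ to avoid division is from~\cite{CK91}.
The plan of passing to many dimensions, with an overhead that does not grow with the dimension, is from~\cite{HH21,HH22}.
We carry it out by a different, combinatorial device.
The device is closest to the constructions of Cohn et al.~\cite{CKSU05}, who keep several matrix products apart in one convolution by their patterns of nonzero coordinates (see also~\cite{UW25}).
Our slicing of the weights follows the baby-step giant-step scheme of~\cite{PS73}.

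Finally, a dependence $c^\eps$ on the channels is what rectangular matrix multiplication provides~\cite{LR83}; see~\cite{Uznanski26} for recent exponents.
We claim no improvement there, and we prove the version that we need.
Our lower bound applies the method of Morgenstern~\cite{Morgenstern73}, which B\"urgisser and Lotz~\cite{BL04} used for convolution with complex filters.

\section{Axis Packing}\label{sec:pack}

All logarithms are to base $2$ unless a base is shown.
An \emph{addition circuit} starts from its inputs and the constant $0$.
Each gate computes the sum or the difference of two earlier values, which may coincide.
Copying and reordering values is free.
For an integer matrix $M$, let $A(M)$ be the least number of gates that compute $x\mapsto Mx$.
The circuit may depend on $M$.
It is linear, so if it is correct on integer inputs, it is correct over every abelian group.

A \emph{layer} with $c$ channels and a $w\times h$ kernel is the map
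\begin{equation}\label{eq:layer}
\mathbf Y(y)=\sum_{a\in[0,w)\times[0,h)}\mathbf W(a)\,\mathbf X(y+a),\qquad y\in[0,s_1)\times[0,s_2),
\end{equation}
where the indices are integer pairs and $\mathbf W(a)\in\Z^{c\times c}$.
We write $t=wh$ and $s=s_1s_2$, and always assume $s_1\ge w$ and $s_2\ge h$.
There are then $sc$ outputs and at most $4sc$ inputs.
One-dimensional filters are the case $h=s_2=1$.
For an integer $m\ge1$, the layer has \emph{$m$-bit weights} if all weights are less than $2^m$ in absolute value.
Binary and ternary weights have one bit, and a sketch $\sum_{j<m}2^j\mathbf B_j$ with binary tensors $\mathbf B_j$ has $m$ bits.

We will cut the feature map into tiles and apply the same matrix to every tile.
Let $M^{\oplus q}$ denote the block diagonal matrix with $q$ copies of $M$.
For a square matrix $M$ of order $n$ and a real $\sigma\ge1$, define
\[
\rho_\sigma(M)=\sup_{q\ge\sigma}\frac{A(M^{\oplus q})}{qn}.
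\]
This is the cost per coordinate on batches of at least $\sigma$ vectors.

\subsection{Filling the Padding}

Let $M$ be a $v\times v$ array of integer blocks of order $u$.
An \emph{embedding} of $M$ in a finite abelian group $G$ consists of disjoint sets $I,O\subset G$ of size $v$ and a function $\kappa:G\to\Z^{u\times u}$ such that
\[
M=\bigl(\kappa(y-x)\bigr)_{y\in O,\,x\in I}.
\]
One can then apply $M$ by writing the input on $I$, convolving with $\kappa$, and reading the result on $O$.
Only a fraction $v/|G|$ of the array holds input, and the rest is padding.

To use the space better, take an integer $P\ge1$ and put $H=G^P$.
Place a copy of $\kappa$ on each of the $P$ axes of $H$:
\[
K(z)=\begin{cases}\kappa(z_p)&\text{if $z_p$ is the only nonzero coordinate of }z=(z_1,\dots,z_P),\\ 0&\text{otherwise.}\end{cases}
\]
Let $J=G\setminus(I\cup O)$, and put
\[
r=P\,|J|^{P-1},\qquad \theta=\frac{rv}{|H|},
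\]
with $r=1$ when $P=1$.
We use two choices of $P$: the \emph{plain} choice $P=1$, and the \emph{packed} choice $P=\lceil |G|/(4v)\rceil$.

\begin{lemma}\label{lem:pack}
Convolution with $K$ on $H$ contains $M^{\oplus r}$ as a submatrix.
For the packed choice, $\theta\ge1/8$.
\end{lemma}
\begin{proof}
For $1\le p\le P$, $\alpha\in J^{P-1}$ and $x\in I\cup O$, let $[p,\alpha,x]\in H$ be obtained by inserting $x$ into $\alpha$ at position $p$.
These points are distinct, because $p$ is the only position whose coordinate lies outside $J$.
Consider the row $[p,\alpha,y]$ with $y\in O$ and the column $[p',\alpha',x]$ with $x\in I$.

If $p\ne p'$, the two points differ at both $p$ and $p'$, so the entry is $0$.
If $p=p'$, they differ at $p$ because $I$ and $O$ are disjoint.
The entry is then $0$ if $\alpha\ne\alpha'$, and $\kappa(y-x)$ if $\alpha=\alpha'$.
So the $r$ pairs $(p,\alpha)$ carry independent copies of $M$.

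Put $\gamma=v/|G|\le1/2$.
The packed choice has $P\gamma\ge1/4$ and $(P-1)\gamma<1/4$.
By Bernoulli's inequality,
\[
\theta=P\gamma(1-2\gamma)^{P-1}\ge\tfrac14\bigl(1-2\gamma(P-1)\bigr)\ge\tfrac18.\qedhere
\]
\end{proof}

\subsection{Transforming without Multiplications}

Now let $G=(\Z/Q\Z)^d$, where $Q>1$ is a power of a prime $\ell\in\{2,3\}$.
Then $H=(\Z/Q\Z)^{dP}$ has the usual dot product.
We work in the ring $\mathcal R=\Z[\zeta]/(\zeta^Q-1)$ and store an element as $Q$ numbers.
Multiplication by a power of $\zeta$ is a cyclic shift, so it is free.
Let $\Phi=\sum_{j<\ell}\zeta^{jQ/\ell}$ be the $Q$th cyclotomic polynomial, and let $\varphi=Q-Q/\ell\ge Q/2$ be its degree.

For an array $X$ on $H$, write $\hat X(\xi)=\sum_{z\in H}\zeta^{\xi\cdot z}X(z)$.
Multiplication by $\hat K(\xi)$ acts on $\mathcal R^u$ as the block circulant matrix
\begin{equation}\label{eq:circ}
M_\xi=\bigl(\lambda_\xi(i-j)\bigr)_{i,j\in\Z/Q\Z},\qquad \lambda_\xi(a)=\sum_{z:\ \xi\cdot z=a}K(z).
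\end{equation}
It has order $uQ$, and each of its blocks is a sum of at most $P|G|$ values of $\kappa$.
Algorithm~\ref{alg:1} reduces $M$ to these matrices.
It stores independent arrays in the coefficients of $\zeta$, so passing to $\mathcal R$ wastes at most a factor of two.

\begin{algorithm}[ht]
\caption{One run of the transform.}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Input:} $r\varphi$ vectors of length $uv$.
\STATE \textbf{Output:} their images under $|H|\,M$.
\STATE Write the vectors on the columns of Lemma~\ref{lem:pack}, in $\varphi$ arrays $X_0,\dots,X_{\varphi-1}:H\to\Z^u$ that vanish elsewhere.
\STATE Set $X=\sum_{a<\varphi}X_a\zeta^a$ and compute $\hat X$.
\STATE For each $\xi\in H$, apply $M_\xi$ to obtain $\hat K(\xi)\hat X(\xi)$.
\STATE Compute $Y(z)=\sum_\xi\zeta^{-\xi\cdot z}\hat K(\xi)\hat X(\xi)$ for all $z$, and reduce modulo $\Phi$.
\STATE Read the coefficients of $Y$ on the rows of Lemma~\ref{lem:pack}.
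\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fft}
For either choice of $P$ and every $\sigma\ge1$,
\[
\rho_{\sigma rQ}\bigl(|H|\,M\bigr)\le\frac4\theta\Bigl(\max_\xi\rho_\sigma(M_\xi)+5\log|H|\Bigr).
\]
\end{lemma}
\begin{proof}
Modulo $\Phi$, the element $\zeta$ is a primitive $Q$th root of unity, so $\sum_\xi\zeta^{\xi\cdot z}\equiv0$ for $z\ne0$.
Hence
\[
Y\equiv|H|\,(K*X)=|H|\sum_{a<\varphi}(K*X_a)\,\zeta^a\pmod\Phi .
\]
The right side has degree less than $\varphi$, so it is the remainder of $Y$.
By Lemma~\ref{lem:pack}, the algorithm is correct.

An array over $\mathcal R$ in the algorithm holds $uQ|H|$ numbers.
The radix-$\ell$ fast Fourier transform uses only the relation $\zeta^Q=1$.
It has $\log_\ell|H|$ stages, and each stage forms every entry as a sum of $\ell$ shifted entries.
So each of the two transforms takes at most $2\log|H|$ additions per stored number.
The reduction modulo $\Phi$ takes at most one.
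The total is at most $5\log|H|$ per stored number.

Given $q\ge\sigma rQ$ vectors, perform $q'=\lceil q/(r\varphi)\rceil$ runs side by side, filling unused places with zeros.
Then $\sigma\le q'\le4q/(rQ)$.
Each $M_\xi$ is applied to $q'$ vectors, which costs at most $\rho_\sigma(M_\xi)$ per stored number.
Together the runs store $q'uQ|H|\le(4/\theta)\,quv$ numbers, and the bound follows.
\end{proof}

To remove the factor $|H|$, we use one embedding with $\ell=2$ and another with $\ell=3$.
The orders $h_2,h_3$ of the two groups $H$ are coprime.
So $a_2h_2+a_3h_3=1$ for some integers with $|a_2|\le h_3$ and $|a_3|\le h_2$.
Multiplying the outputs by $a_2$ and $a_3$ through doubling and adding gives
\begin{equation}\label{eq:bez}
\rho_\sigma(M)\le\rho_\sigma(h_2M)+\rho_\sigma(h_3M)+O(\log(h_2h_3)).
\end{equation}

\subsection{Geometric Interpretation}

Folding a convolution into $k$ dimensions divides the logarithm of its side length by about $k$.
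But the sides must be doubled to prevent wrap-around, and the data then sit in a corner whose relative volume is exponentially small in $k$.
The classical recursion pays for the whole box.
It breaks even at $k=2$, which is the source of its factor $\log\log t$.

Axis packing takes a product of exponentially many boxes.
In that product, a constant fraction of all points have exactly one coordinate in the input corner and none in the output corner.
Every such point holds an input.
The exponential factor now appears in $\log|H|$, the cost of the transform, and no longer multiplies the recursive calls.
This is why we can take $k$ to be a large constant.

\section{Speeding-up the Convolution Layer}\label{sec:speed}

A \emph{block Toeplitz matrix} of length $N$ with $c$ channels has the form $(F(i-j))_{0\le i,j<N}$ with $F(\cdot)\in\Z^{c\times c}$.
After reordering rows and columns, this is the same as a $c\times c$ array of ordinary Toeplitz matrices of order $N$.
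For real $N,c,b,\sigma\ge1$, let
\[
T(N,c,b;\sigma)=\max_M\rho_\sigma(M),
\]
where $M$ ranges over the block Toeplitz matrices of length at most $N$, with at most $c$ channels, whose entries are less than $2^b$ in absolute value.
The function $T$ is finite, nondecreasing in $N,c,b$, and nonincreasing in $\sigma$.

We give one reduction for each of $N$, $b$ and $c$.
All the bounds are monotone in these parameters.
So in each proof we may take $N$ and $c$ to be the actual length and number of channels of $M$.

\subsection{Three Reductions}

\begin{lemma}[Length]\label{lem:len}
For every integer $k\ge1$ there is $C_k\ge1$ such that, with $T'=T(12N^{1/k},\,c,\,b+\log N+8k;\,\sigma)$,
\begin{align}
T\bigl(N,c,b;\ \sigma(2N)^{C_k}\bigr)&\le64\,T'+C_k\log(2N),\label{eq:packed}\\
T\bigl(N,c,b;\ 12N^{1/k}\sigma\bigr)&\le C_k\,T'+C_k\log(2N).\label{eq:plain}
\end{align}
\end{lemma}
\begin{proof}
Let $B=\lceil N^{1/k}\rceil$, and let $\delta(j)\in\{0,\dots,B-1\}^k$ list the base-$B$ digits of $j<N$.
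For $\ell\in\{2,3\}$, let $Q$ be the least power of $\ell$ with $Q\ge2B$.
Then $Q\le12N^{1/k}$.
In $G=(\Z/Q\Z)^k$, take
\[
I=\{\delta(j):0\le j<N\},\qquad O=\{\delta(i)+Be_1:0\le i<N\},
\]
where $e_1$ is the first unit vector.
The first coordinate separates $I$ from $O$.
The vector $\delta(i)-\delta(j)$ lies in $(-B,B)^k$, so its class modulo $Q$ determines it, and hence determines $i-j$.
We may therefore set $\kappa(\delta(i)-\delta(j)+Be_1)=F(i-j)$, and $\kappa=0$ elsewhere.
This embeds $M$ with $u=c$ and $v=N$.

We have $|G|\le12^kN$, and both choices of $P$ satisfy $P\le12^k$.
Thus $P|G|\le2^{8k}N$ and $|H|\le(2N)^{O_k(1)}$.
By~(\ref{eq:circ}), each $M_\xi$ is block Toeplitz of length $Q$ with $c$ channels, and its entries are less than $2^{b+8k}N$ in absolute value.
So $\rho_\sigma(M_\xi)\le T'$.

Now apply Lemma~\ref{lem:fft} for both primes, and then~(\ref{eq:bez}).
The packed choice has $4/\theta\le32$ and $rQ\le|H|Q\le(2N)^{O_k(1)}$, which gives~(\ref{eq:packed}).
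The plain choice has $\theta\ge12^{-k}$ and $rQ=Q$, which gives~(\ref{eq:plain}).
\end{proof}

Lemma~\ref{lem:len} shortens the filter but enlarges its weights.
Iterating it alone would leave a growing number of products per output, with multipliers of order $\log N$ bits, and that is too expensive.
The next reduction trades bits for channels.
It divides the number of bits by $L^2$ and multiplies the amount of data by only $L$.

\begin{lemma}[Precision]\label{lem:prec}
For every integer $L\ge1$,
\[
T(N,c,b;\sigma)\le L\,T\bigl(N,\,Lc,\,b/L^2+1;\,\sigma\bigr)+2b+2L .
\]
\end{lemma}
\begin{proof}
Let $\beta=\lceil b/L^2\rceil$.
Expand the absolute value of each entry in base $2^\beta$, and give every digit the sign of the entry.
This yields
\[
M=\sum_{0\le i,j<L}2^{(iL+j)\beta}M_{ij},
\]
where each $M_{ij}$ is block Toeplitz with entries less than $2^\beta$ in absolute value.
The array $M'=(M_{ij})$ is block Toeplitz of length $N$ with $Lc$ channels.

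Given $x$, form the vectors $x_j=2^{j\beta}x$ for $j<L$, using fewer than $L\beta\le b+L$ doublings per input.
Apply $M'$ to obtain $y_i=\sum_jM_{ij}x_j$.
Then compute $Mx=\sum_i2^{iL\beta}y_i$ by Horner's rule.
Since $y_i=0$ whenever $iL\beta\ge b$, this last step takes fewer than $b$ doublings and $L$ further additions per output.
The order of $M'$ is $L$ times that of $M$, and the bound follows.
\end{proof}

A second use of axis packing removes the extra channels.

\begin{lemma}[Channels]\label{lem:chan}
For every integer $g\ge3$ there is $D_g\ge1$ such that
\[
T(N,c,b;\ \sigma D_g)\le128\,T\bigl(N,\,3c/g+g,\,b+D_g;\,\sigma\bigr)+D_g .
\]
\end{lemma}
\begin{proof}
For $c\le g$ this follows from monotonicity.
Otherwise put $c_1=\lceil c/g\rceil$ and add zero channels until there are $gc_1\le2c$.
This loses at most a factor of two in the cost per coordinate.
View $M$ as a $g\times g$ array of block Toeplitz matrices $M_{ij}$, each with $c_1$ channels.

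For $\ell\in\{2,3\}$, take $Q=\ell$ and $G=(\Z/\ell\Z)^{2g}$, with unit vectors $e_1,\dots,e_{2g}$.
Let $O=\{e_1,\dots,e_g\}$ and $I=\{e_{g+1},\dots,e_{2g}\}$.
Set $\kappa(e_i-e_{g+j})=M_{ij}$, and $\kappa=0$ elsewhere.
The differences $e_i-e_{g+j}$ are distinct, so this is an embedding.

With the packed choice, $P$, $r$ and $|H|$ are bounded in terms of $g$.
Each $M_\xi$ is an $\ell\times\ell$ array of sums of $O_g(1)$ matrices $M_{ij}$.
It is therefore block Toeplitz of length $N$ with at most $3c_1\le3c/g+g$ channels, and its entries are less than $2^{b+O_g(1)}$ in absolute value.
Lemma~\ref{lem:fft} and~(\ref{eq:bez}) give the bound, with the factor $2\cdot2\cdot32=128$.
\end{proof}

\subsection{Combining the Reductions}

The factors $64$ and $128$ do not depend on $k$ or $g$.
So one round of the three reductions can shrink $\log N$, $b$ and $c^\eps$ by a factor of order $L^2$, while the amount of data grows by a factor of order $L$.

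\begin{theorem}\label{thm:batch}
For every $\eps\in(0,1]$ there are $C,E_0\ge1$ such that, for all $\Delta\ge1$ and $1\le N\le2^\Delta$,
\[
T\bigl(N,\,\Delta^{1/\eps},\,\Delta;\ (N\Delta)^{E_0}\bigr)\le C\Delta .
\]
\end{theorem}
\begin{proof}
Fix
\[
L=2^{16},\quad k=L^2,\quad g=\lceil3L^{1+2/\eps}\rceil,\quad \Delta_0=k(g+D_g+9),\quad E_0=2C_k+\log D_g .
\]
For $\Delta\le\Delta_0$, the claim holds as soon as $C\ge T(2^{\Delta_0},\Delta_0^{1/\eps},\Delta_0;1)$.
For $\Delta>\Delta_0$ we use induction on $\lceil\Delta\rceil$.
Put
\[
N'=12N^{1/k},\qquad \Delta'=3\Delta/k,\qquad \sigma=(N'\Delta')^{E_0}.
\]
Since $N'\Delta'\le\frac12N^{1/2}\Delta$, the choice of $E_0$ gives $\sigma D_g(2N)^{C_k}\le(N\Delta)^{E_0}$.
Apply~(\ref{eq:packed}), Lemma~\ref{lem:prec} and Lemma~\ref{lem:chan}, in that order:
\begin{align*}
T\bigl(N,\Delta^{1/\eps},\Delta;(N\Delta)^{E_0}\bigr)
&\le64\,T\bigl(N',\ \Delta^{1/\eps},\ 2\Delta+8k;\ \sigma D_g\bigr)+O(\Delta)\\
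&\le64L\,T\bigl(N',\ L\Delta^{1/\eps},\ 2\Delta/k+9;\ \sigma D_g\bigr)+O(\Delta)\\
&\le2^{13}L\,T\bigl(N',\ (\Delta/k)^{1/\eps}+g,\ 2\Delta/k+9+D_g;\ \sigma\bigr)+C'\Delta .
\end{align*}
Here $C'$ depends only on $\eps$.
Because $\Delta/k\ge g+D_g+9$, we have
\[
\log N'\le\Delta/k+4\le\Delta',\qquad(\Delta/k)^{1/\eps}+g\le(\Delta')^{1/\eps},\qquad2\Delta/k+9+D_g\le\Delta'.
\]
By the induction hypothesis, the last value of $T$ is at most $C\Delta'$.
The total is at most
\[
2^{13}L\cdot\frac{3C\Delta}{L^2}+C'\Delta=\tfrac38C\Delta+C'\Delta,
\]
which is at most $C\Delta$ if we also take $C\ge2C'$.
\end{proof}

\subsection{Whole-layer Cost}

Theorem~\ref{thm:batch} needs a batch whose size is a large power of $N$.
One plain reduction at the start lowers this requirement to a small power.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there are $C,E$ with the following property.
If $s\ge t^{1+\eps}(mc)^E$, then every layer~(\ref{eq:layer}) with $c$ channels and $m$-bit weights has an addition circuit with at most
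\begin{equation}\label{eq:main}
C\,sc\,(m+\log t+c^\eps)
\end{equation}
gates. It also has one with at most
\begin{equation}\label{eq:sharp}
sc\,\bigl(m+C\sqrt{m\Lambda}+C\Lambda\bigr)
\end{equation}
gates, where $\Lambda=\log t+(mc)^\eps$.
In particular, a single binary filter with $t\ge2$ takes $O_\eps(s\log t)$ additions whenever $s\ge t^{1+\eps}$.
\end{theorem}
\begin{proof}
Implied constants may depend on $\eps$.
We first prove~(\ref{eq:main}) for $s\ge t^{1+\eps}(mc)^{E_0}$, with $E_0$ from Theorem~\ref{thm:batch}.

Cover the output positions by $q\le4s/t$ tiles of size $w\times h$.
Within a tile, the output at offset $y\in[0,w)\times[0,h)$ depends on inputs at offsets $z\in[0,2w)\times[0,2h)$.
The coefficient is $\mathbf W(z-y)$, where $\mathbf W$ and $\mathbf X$ are extended by zero.
Put $\iota(z)=z_1+3wz_2$, which maps these offsets injectively into $[0,6t)$.
Since $-w<z_1-y_1<2w$, the integer $\iota(y)-\iota(z)$ determines $z-y$.
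So the map of a tile is a submatrix of a block Toeplitz matrix of length $N=6t$, with $c$ channels and $m$-bit entries.
This matrix is the same for every tile.

Take $k=\lceil2(E_0+1)/\eps\rceil$, and put
\[
N'=12N^{1/k},\qquad\Delta=m+\log N+8k+c^\eps,\qquad\sigma=N'(N'\Delta)^{E_0}.
\]
Then $N'\le2^\Delta$ and $c\le\Delta^{1/\eps}$.
By~(\ref{eq:plain}) and Theorem~\ref{thm:batch}, $T(N,c,m;\sigma)=O(\Delta)$.
Since $\Delta=O(mc\log(2t))$,
\[
\sigma=O\bigl(t^{\eps/2}\Delta^{E_0}\bigr)=O\bigl(t^\eps(mc)^{E_0}\bigr)=O(s/t).
\]
Add zero tiles until there are $\max(q,\lceil\sigma\rceil)=O(s/t)$ of them.
The cost is then $O((s/t)\cdot Nc\cdot\Delta)=O(sc\Delta)$, which proves~(\ref{eq:main}).

For~(\ref{eq:sharp}), take $E=2E_0$.
Apply the slicing in the proof of Lemma~\ref{lem:prec} to the layer itself, with $b=m$ and $L=\lceil\sqrt{m/\Lambda}\rceil\le m$.
The sliced layer has $Lc$ channels and $\beta$-bit weights, where $\beta=\lceil m/L^2\rceil\le\min(m,2\Lambda)$.
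Since $\beta Lc\le(mc)^2$, the first part applies to it and gives a cost of
\[
O\bigl(sLc\,(\beta+\log t+(Lc)^\eps)\bigr)=O(scL\Lambda).
\]
Doubling the inputs takes at most $4scL\beta=O(scL\Lambda)$ gates, and Horner's rule takes at most $sc(m+L)$.
Finally, $L\Lambda\le\sqrt{m\Lambda}+\Lambda$.
\end{proof}

A sketch with arbitrary real scale factors is handled by applying the theorem to each of its binary layers.
If the scale factors are stored in fixed point, the sketch is an integer layer up to one common scale.
The bound then depends only on the word length of that layer, whatever the number of binary tensors.

\section{Optimality and Further Results}\label{sec:opt}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:low}
There is an absolute constant $C$ such that the following holds.
Let $c=1$ and $\mathbf W=\sum_{j<m}2^j\mathbf B_j$, where the $\mathbf B_j$ are independent and uniform in $\{\pm1\}^{w\times h}$.
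For $0<\eta<1$, with probability at least $1-\eta$, for all $s_1\ge w$ and $s_2\ge h$, every addition circuit for the layer has at least
\[
s\bigl(m+\tfrac12\log t-C\log(2/\eta)\bigr)
\]
gates.
\end{theorem}
\begin{proof}
Let $M$ be the matrix of the layer, with $s$ rows and at most $4s$ columns.
Let $\mu$ be the largest absolute value of a minor of $M$, counting the empty minor as $1$.
Morgenstern's argument gives $A(M)\ge\log\mu$.
Indeed, list as rows the coefficient vectors of the values computed so far.
At the start every minor has absolute value at most $1$.
By linearity of the determinant in a row, each gate at most doubles the largest one.

For $\omega\in[0,1]^2$, put $f(\omega)=\sum_a\mathbf W(a)e^{2\pi i\,a\cdot\omega}$.
Let $v_1,\dots,v_s$ be an orthonormal eigenbasis of $MM^{\mathsf T}$, and put $\tilde v_j(\omega)=\sum_yv_j(y)e^{2\pi i\,y\cdot\omega}$.
The vector $M^{\mathsf T}v_j$ is the full convolution of $\mathbf W$ and $v_j$.
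By Parseval's identity, the $j$th eigenvalue is $\int|f|^2|\tilde v_j|^2$.
Also $\int|\tilde v_j|^2=1$, and $\sum_j|\tilde v_j(\omega)|^2=s$ for every $\omega$.
Jensen's inequality, applied to each eigenvalue, gives
\[
\log\det(\mathrm{Id}+MM^{\mathsf T})\ge s\int\log(1+|f|^2).
\]
By the Cauchy--Binet formula for the matrix $(\mathrm{Id}\ \ M)$, this determinant is at most $2^{5s}\mu^2$.
Put $\Gamma=2^m\sqrt t$ and $Z(\omega)=\Gamma/\max(1,|f(\omega)|)$.
We obtain
\begin{equation}\label{eq:mu}
\log\mu\ge s\Bigl(\log\Gamma-\int\log Z-\tfrac52\Bigr).
\end{equation}

Fix $\omega$ and $1\le x<\Gamma$.
The event $Z>x$ is the event $|f(\omega)|<\Gamma/x$, and we bound its probability in two ways.

First, condition on $\mathbf B_0,\dots,\mathbf B_{m-2}$.
Among the numbers $e^{2\pi i\,a\cdot\omega}$, at least $t/2$ have a real part of absolute value at least $1/2$, or the same is true of the imaginary parts.
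The Erd\H os--Littlewood--Offord inequality~\cite{Erdos45} states that a randomly signed sum of $n$ reals, each of absolute value at least $1$, lies in a given open interval of length $2$ with probability $O(n^{-1/2})$.
Here the signed sum must lie in an interval of length $4\sqrt t/x$.
So $\Pr[Z>x]=O(1/x+1/\sqrt t)$.

Second, condition on all weights but one.
The remaining weight is uniform on $2^m$ consecutive odd integers.
At most $\Gamma/x+1\le2\Gamma/x$ of these values give $|f(\omega)|<\Gamma/x$.
So $\Pr[Z>x]\le2\sqrt t/x$.

Use the first bound for $x\le t$ and the second for $x>t$.
Since $Z\le\Gamma$, we get $\Pr[Z>x]=O(x^{-1/2})$ for all $x\ge1$, and hence $\mathbb E\int Z^{1/4}=O(1)$.
By the inequalities of Markov and Jensen, with probability at least $1-\eta$,
\[
\int\log Z\le4\log\int Z^{1/4}=O(\log(2/\eta)).
\]
This event does not depend on $s_1$ or $s_2$, and~(\ref{eq:mu}) completes the proof.
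\end{proof}

The same bound per output holds in the worst case for every $c$.
Take a filter from the event above and a nonsingular $S\in\{\pm1\}^{c\times c}$, and use the weights $\mathbf W(a)S$.
The matrix $S\otimes M$ of this layer has a minor of absolute value at least $\mu^c$.

Consequently, for $s$ as in Theorem~\ref{thm:main}, the worst-case cost per output is $\Theta(m+\log t)$ whenever $c\le(m+\log t)^{1/\eps}$ and $m+\log t$ is large.
For fixed $c$ and $\eps<1$, it is $(1+o(1))m$ as $m/\log(2t)\to\infty$.

\subsection{Polynomial Multiplication}

Lemma~\ref{lem:len} is also useful when the filter is part of the input.
Here we count all additions, subtractions and multiplications of a straight-line program.
We make no claim about Turing machine time.

\begin{theorem}\label{thm:poly}
\emph{(a)} Over any ring, a polynomial with $t\ge2$ coefficients and one with $s\ge t^{1+\eps}$ coefficients can be multiplied in $O_\eps(s\log t)$ operations.

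\emph{(b)} Over any fixed finite field, two polynomials of degree less than $n$ can be multiplied in $O(n\log n)$ operations.
\end{theorem}
\begin{proof}
(a) Let $T^*(N;\sigma)$ be the number of operations per coordinate needed to apply one Toeplitz matrix of order at most $N$ to at least $\sigma$ vectors, when the matrix entries are also inputs.
Algorithm~\ref{alg:1} is valid over any ring, because the identities behind it have integer coefficients.
The entries of all the $M_\xi$ are the coefficients of $\hat K$, and one more transform computes them.
So~(\ref{eq:packed}) and~(\ref{eq:plain}) hold for $T^*$, with the parameters $c$ and $b$ omitted and a larger $C_k$.

Take $k=256$.
For $N\ge12^{256}$, inequality~(\ref{eq:packed}) gives
\[
T^*(N;\sigma N^{2C_k})\le64\,T^*(N^{1/128};\sigma)+2C_k\log N .
\]
By induction, $T^*(N;N^{4C_k})=O(\log N)$ for $N\ge2$.
Now use~(\ref{eq:plain}) once with a sufficiently large $k$, and enlarge the batch by a constant factor with zero vectors.
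This gives
\begin{equation}\label{eq:ring}
T^*(N;N^\eps)=O_\eps(\log N).
\end{equation}
The polynomial product is a one-dimensional layer on a zero-padded input, so the tiling in the proof of Theorem~\ref{thm:main} gives (a).

(b) We pass to an extension field and use Bluestein's reduction~\cite{Bluestein70}, as in~\cite{HHL17}.
Let the field $\mathbb F$ have $p$ elements, and let $n$ be large.
Choose the least $d$ such that $N=p^{2d}-1$ satisfies $dN\ge4n$.
Then $dN=O(n)$ and $d=O(\log n)$.
Let $\mathbb K$ be the extension of $\mathbb F$ of degree $2d$, with a polynomial basis.
It contains a root of unity of order $N$, and $N$ is invertible in it.

Cut both factors into blocks of $d$ coefficients and read each block as an element of $\mathbb K$.
A product of two blocks has degree less than $2d$, so it is recovered exactly.
The whole product therefore reduces to a cyclic convolution of length $N$ over $\mathbb K$.
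This takes three Fourier transforms of length $N$ and $O(N)$ multiplications in $\mathbb K$.

Write $N=N_1N_2$ with $N_1=p^d-1$ and $N_2=p^d+1$.
One Cooley--Tukey step splits a transform into $N_2$ transforms of length $N_1$, $N_1$ transforms of length $N_2$, and $N$ multiplications.
By the identity $ij=\binom i2+\binom{j+1}2-\binom{i-j}2$, the Fourier matrix of length $N_1$ is a Toeplitz matrix multiplied on both sides by diagonal matrices.
Write each element of $\mathbb K$ in a slot of $4d$ coefficients.
The Toeplitz matrix then becomes a Toeplitz matrix over $\mathbb F$ of order $4dN_1$, followed by a reduction of each slot to $\mathbb K$.

This one matrix is applied to $N_2\ge(4dN_1)^{1/2}$ vectors.
By~(\ref{eq:ring}), the cost is $O(dN\log(dN))=O(n\log n)$.
The transforms of length $N_2$ are treated in the same way.
The remaining $O(N)$ multiplications and reductions cost $O(d^2)$ each, which is $O(n\log n)$ in total.
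\end{proof}

\section{Conclusions}\label{sec:con}

On feature maps polynomially larger than the filter, the optimal cost of an exact binary convolution is $\Theta(\log t)$ additions per output.
With $m$-bit weights it is $\Theta(m+\log t)$, and at high precision each further bit costs asymptotically one addition per output.
The upper bound comes from recycling the padding of a multidimensional transform and from trading bits for channels.

Three questions remain.
We do not know whether $O(\log t)$ additions per output suffice when the feature map is no larger than a constant times the filter.
We do not know the optimal constant for binary weights.
And for layers with many channels, the optimal dependence on $c$ is still to be determined.

\end{document}
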